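# A Short Hardness Proof for Clustering with Relaxed Size Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of partitioning a finite set of points in the Euclidean plane into $k$ clusters, each of size 2 or 3, so as to minimize the sum of squared distances to the cluster centroids. Goldwurm, Lin and Saccà proved that this problem is strongly NP-hard and has no FPTAS unless $P=NP$. We give a short, self-contained proof of their theorem. The reduction starts from ordinary 3-SAT and outputs an explicit set of distinct integer points. It uses no planar variant of satisfiability, no graph drawing and no crossover gadget.

**Keywords:** sum-of-squares clustering; cluster size constraints; NP-hardness; tilings

## 1 Introduction

The $k$-Means problem asks for a partition of a point set into $k$ clusters that minimizes the total squared distance between the points and the centroids of their clusters. It is NP-hard already in the plane [6,11]. Applications often restrict the sizes of the clusters. An example is microaggregation, where every cluster must reach a given minimum size; this problem too is NP-hard in the plane, with minimum size 3 [9].

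Goldwurm, Lin and Saccà [2] studied the *relaxed size constrained* problem, in which all cluster sizes must lie in a set $\mathcal M$. Besides giving a polynomial-time algorithm on the line, they proved that in the Euclidean plane the case $\mathcal M=\{2,3\}$ is strongly NP-hard and has no FPTAS unless $P=NP$ [2, Th. 5]. Their proof adapts the reduction of Mahajan, Nimbhorkar and Varadarajan [6] from Planar 3-SAT. It transforms a box-orthogonal drawing of the formula in five steps and then lays a circuit of points along each variable. Separate rules govern convex corners, concave corners, clauses and parity corrections. The journal version [3] also treats $\mathcal M=\{2,4\}$, and $\mathcal M=\{2,3\}$ with the $\ell_1$-norm.

The same theorem can be deduced from the NP-completeness of tiling by L-trominoes, due to Moore and Robson [8], because these are the triples of least weight in $\mathbb Z^2$. This, however, moves the work into the tiling theorem. Its proofs in [4,8], and the recent simplified one in [7], embed a graph in the grid and replace its edges and vertices by gadgets. They need either a planar source problem or a crossover gadget.

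In this note we prove the hardness theorem of [2] using only the NP-completeness of 3-SAT. Each of the $n$ variables is a straight row of points, which can be paired up in two ways. Each clause is a column of $n+1$ points interleaved with the rows. A row can absorb one point of the column whichever way it is paired, and it can absorb two exactly when its variable satisfies the clause. Thus columns pass through rows freely, and clauses are enforced by the pigeonhole principle.

Some ingredients are not new. Encoding a truth value by two alternating pairings, and letting a clause point join a pair, comes from [6,2]. Parallel two-state rows, with intermediate points that join the row above or the row below, appear in the reductions from Exact Cover of Papadimitriou [10] for planar $k$-Median and of Vattani [11] for planar $k$-Means. (These last two attributions are from memory; no result of either paper is used.) Our contribution is a realization of this layout on a rectangular lattice, in which the size bound makes the columns work and only two cluster shapes have to be weighed.

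## 2 Problem definition

We follow the notation of [2]. The *weight* of a finite non-empty set $A\subset\mathbb R^2$ with mean $C_A$ is

$$W_2(A)=\sum_{a\in A}\|a-C_A\|_2^2=\frac1{|A|}\sum_{\{a,b\}\subseteq A}\|a-b\|_2^2 . \tag{1}$$

The last sum runs over unordered pairs, and the identity holds because both sums expand to $\sum_{a}\|a\|_2^2-|A|\,\|C_A\|_2^2$. An $\mathcal M$-*clustering* of a set $X$ is a partition of $X$ into *clusters* whose sizes belong to $\mathcal M$. Its weight is the sum of the weights of its clusters.

**RSC-2 Problem** (with $\ell_2$-norm). *The input consists of a finite set $X\subset\mathbb Q^2$, an integer $k$ with $1<k<|X|$, and a finite set $\mathcal M$ of positive integers. The task is to find an $\mathcal M$-clustering of $X$ with exactly $k$ clusters and least weight, if one exists.*

We write $\mathcal M$-**RSC-2** for the problem with $\mathcal M$ fixed. In the decision version a rational threshold $\lambda$ is also given, and one asks whether weight at most $\lambda$ can be achieved.

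## 3 NP-hardness of {2,3}-RSC-2

We reduce from 3-SAT, the NP-complete problem of deciding whether a CNF formula with at most three literals per clause is satisfiable [1,5]. Let $\Phi$ be such a formula, with variables $v_1,\dots,v_n$ and clauses $c_1,\dots,c_m$, where $n,m\ge1$. After deleting repeated literals and tautological clauses, we may assume that no clause mentions a variable twice.

A *domino* is a horizontal pair $\{(x,y),(x+1,y)\}\subset\mathbb Z^2$; vertical pairs are not dominoes. A *tromino* consists of a domino, its *base*, and one more point, its *tip*, directly above or below a point of the base at distance 1. Equivalently, it consists of three corners of a unit square of the grid. A domino is its own base. A *tiling* of a subset of $\mathbb Z^2$ is a partition of it into dominoes and trominoes.

We build a set $S\subset\mathbb Z^2$ that has a tiling exactly when $\Phi$ is satisfiable. We then stretch it so that the clusterings meeting the threshold are the tilings with $k$ tiles.

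### 1) Construction of the point set

Put $L=8m+8$ and consider the two families of pairs

$$\pi_0=\{\{0,1\},\{2,3\},\dots,\{L-2,L-1\}\},\qquad \pi_1=\{\{1,2\},\{3,4\},\dots,\{L-1,L\}\}.$$

The set $S$ has three kinds of points (see Fig. 1).

a) For $1\le i\le n$, the *row* $R_i=\{0,1,\dots,L\}\times\{2i\}$. Read as pairs of abscissae, each of $\pi_0,\pi_1$ splits $R_i$ into $L/2$ dominoes and one leftover endpoint. The family $\pi_b$ stands for the value $v_i=b$.

b) For $1\le i\le n$, the two *end dominoes* $\{-1,0\}\times\{2i+1\}$ and $\{L,L+1\}\times\{2i+1\}$, lying over the endpoints of $R_i$.

c) For $1\le j\le m$ and $0\le i\le n$, the *clause point* $z_{j,i}=(x_{j,i},\,2i+1)$. Here $x_{j,0}=8j$, and for $i\geq 1$:

- if $v_i$ does not occur in $c_j$, then $x_{j,i}=x_{j,i-1}$;
- otherwise $x_{j,i}$ is the partner of $x_{j,i-1}$ in $\pi_b$, where $b$ is the value of $v_i$ that makes its literal in $c_j$ false.

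For fixed $j$ the abscissa changes at most three times, each time by 1, so $|x_{j,i}-8j|\le3$. Hence $5\le x_{j,i}\le L-5$, and the abscissae of points of different clauses differ by at least 2. In particular, no clause point belongs to a domino contained in $S$.

The points $z_{j,i-1}$ and $z_{j,i}$ lie just below and just above $R_i$. For $b\in\{0,1\}$ they satisfy

$$x_{j,i-1}\text{ and }x_{j,i}\text{ lie in different pairs of }\pi_b\iff\text{setting }v_i=b\text{ satisfies }c_j. \tag{2}$$

Indeed, if $v_i$ does not occur in $c_j$, the two abscissae are equal and both sides are false. Otherwise they are consecutive integers, so they form a pair in exactly one of $\pi_0,\pi_1$. By construction this is the family of the falsifying value.

```
      o-o                   *           o-o
                            |           |
R_3     o-o o-o o-o o-o o-o o-o o-o o-o o
                          |
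      o-o                 *             o-o
        |
R_2     o o-o o-o o-o o-o o-o o-o o-o o-o
                          |
      o-o                 *             o-o
                                        |
R_1     o-o o-o o-o o-o o-o o-o o-o o-o o
                        |
                        *
```

**Fig. 1.** The set $S$ for $n=3$ and the single clause $v_1\vee\bar v_3$, tiled according to $(v_1,v_2,v_3)=(0,1,0)$. Stars are clause points, dashes mark bases, and vertical bars attach tips.

The point set of the clustering instance is

$$X=\{(3x,4y)\mid (x,y)\in S\}.$$

We identify each subset of $S$ with its image in $X$, and write $w(A)$ for the weight of the image of $A\subseteq S$.

### 2) Weights of pairs and triples

**Lemma 1.** *A pair $A\subseteq S$ has $w(A)\ge 9/2$, with equality if and only if it is a domino. A triple $A\subseteq S$ has $w(A)\ge 50/3$, with equality if and only if it is a tromino.*

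*Proof.* By (1) we have $|A|\,w(A)=9D_x+16D_y$, where $D_x$ and $D_y$ are the sums of $(x-x')^2$ and of $(y-y')^2$ over the unordered pairs of points $(x,y),(x',y')$ of $A$. The claim for pairs follows at once.

For three integers, the sum of the squared differences is 0 if they are all equal, 2 if they take exactly two consecutive values, and at least 6 otherwise. Let $A$ be a triple. If one coordinate is constant on $A$, the other takes three values, so $3w(A)\ge9\cdot6=54$. Otherwise $3w(A)\ge9\cdot2+16\cdot2=50$, with equality exactly when $A$ consists of three corners of a unit square. □

### 3) Choice of $k$ and $\lambda$

We have $|X|=n(L+5)+m(n+1)$. Set

$$k=n\left(\frac L2+2\right),\qquad t=|X|-2k=n+m(n+1),\qquad \lambda=\frac92\,(k-t)+\frac{50}3\,t .$$

Since $0<t<k$, the set $X$ has $\{2,3\}$-clusterings with $k$ clusters, and each of them consists of $t$ triples and $k-t$ pairs. By Lemma 1, *such a clustering has weight at least $\lambda$, with equality if and only if it is a tiling of $S$.*

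### 4) Tilings and truth assignments

**Lemma 2.** *If $\Phi$ is satisfiable, then $S$ has a tiling with $k$ tiles. If $S$ has any tiling, then $\Phi$ is satisfiable.*

*Proof.* Let $(b_1,\dots,b_n)$ satisfy $\Phi$. As bases take the end dominoes and, in each row $R_i$, the dominoes of $\pi_{b_i}$. These are $k$ disjoint dominoes, and we attach the remaining points to them as tips. The leftover endpoint of each row goes to the end domino above it.

For each clause $c_j$, choose $i$ such that $v_i=b_i$ satisfies $c_j$. Attach each of $z_{j,0},\dots,z_{j,i-1}$ to the base directly above it, and each of $z_{j,i},\dots,z_{j,n}$ to the base directly below it. Row $R_i$ receives two points of $c_j$, which go to different bases by (2). Every other row receives one. Points of different clauses go to different bases, since their abscissae differ by at least 2. So no base gets two tips, and we have a tiling.

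Conversely, take any tiling of $S$. A row point with $0<x<L$ cannot be a tip: its only possible vertical neighbours in $S$ are clause points, and these lie in no base. Hence the bases inside $R_i$ are disjoint dominoes covering the abscissae $1,\dots,L-1$. The one covering 1 determines all the others, so these bases form $\pi_{b_i}$ for some $b_i\in\{0,1\}$.

Now fix a clause $c_j$. Each of its $n+1$ points is a tip whose base lies in an adjacent row. As there are only $n$ rows, some row $R_i$ receives two of them, necessarily $z_{j,i-1}$ and $z_{j,i}$. A tile has at most one tip, so their bases are different. By (2), $v_i=b_i$ satisfies $c_j$. Thus $(b_1,\dots,b_n)$ satisfies $\Phi$. □

**Theorem 3** (Goldwurm, Lin and Saccà [2]). *With the $\ell_2$-norm, $\{2,3\}$-RSC-2 is strongly NP-hard, and it has no FPTAS unless $P=NP$. Both statements also hold for RSC-2.*

*Proof.* The instance $(X,k,\lambda)$ is computable from $\Phi$ in polynomial time. By Lemma 2 and the choice of $\lambda$, its optimum equals $\lambda$ if $\Phi$ is satisfiable and exceeds $\lambda$ otherwise. The coordinates are integers of absolute value $O(n+m)$, and $|X|$, $k$ and $6\lambda$ are integers bounded by $O(nm)$. This proves strong NP-hardness.

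By (1), every $\{2,3\}$-clustering of $X$ has weight in $\frac16\mathbb Z$. So the optimum is at least $\lambda+\frac16$ when $\Phi$ is unsatisfiable. An FPTAS run with $\varepsilon=1/(12\lambda)$ would take polynomial time, and would return a clustering of weight at most $\lambda+\frac1{12}$ exactly when $\Phi$ is satisfiable. This would give $P=NP$.

Finally, RSC-2 contains $\{2,3\}$-RSC-2 as a special case. □

## 4 Conclusions

The hardness of $\{2,3\}$-RSC-2 with the Euclidean norm follows from one weight computation and one pigeonhole argument. The reduction maps a formula with $n$ variables and $m$ clauses to $O(nm)$ distinct integer points.

The proof uses both cluster sizes, and we make no claim about other sets $\mathcal M$. It also does not cover the $\ell_1$ result of [3]: in that norm three consecutive points of a row are lighter than a tromino, so Lemma 1 fails. It would be interesting to find equally direct reductions for these cases.
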